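\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{geometry,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[The asymptotically best constant]{The asymptotically best constant for approximating weights by an efficient power index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The nucleolus of a weighted game with relative quota $q$ and maximum relative weight $\Delta$ has $\Vert\cdot\Vert_1$-distance at most $c\Delta/\min\{q,1-q\}$ from the relative weights, where $c=2$. We show that no efficient power index admits such a bound with $c<\frac65$. We also construct an efficient index that attains $c=\frac65+o(1)$ as $\Delta/\min\{q,1-q\}$ tends to zero. For quotas between $\frac14$ and $\frac34$ its error is at most $(\frac{12}{5}+o(1))\Delta$, which no efficient index improves on any interval of quotas of positive length.
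\end{abstract}

\maketitle

\section{Introduction}

Suppose that the 100 partners of a firm have one vote each and that ties are resolved by majority in a board of three outside directors. This rule can be described by weights in quite different ways. We may give each partner weight $1$ and each director almost nothing. We may equally well give almost a full vote to any two directors and very little to the third. A power index sees only the rule, so it has to return one power distribution for all four descriptions. No relative weight exceeds $1\%$, yet every distribution misses one of the four relative weight vectors by about $2.35\%$ or more in the $\Vert\cdot\Vert_1$-distance. For large firms the ratio of these numbers tends to $\frac{12}{5}$. We prove that, for small weights and quotas between one quarter and three quarters, no weighted game is asymptotically worse.

Let $w$ be the vector of relative weights, $\Delta$ its largest entry, $q$ the relative quota, and $p$ the power vector. Kurz \cite{approx} studied bounds of the form
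\begin{equation}\label{eq:main}
\Vert p-w\Vert_1\le\frac{c\Delta}{\min\{q,1-q\}}.
\end{equation}
His starting point was the following result on the nucleolus \cite{schmeidler}.

\begin{Theorem}[{\cite[Lemma 1]{knn}}]\label{thm:knn}
The nucleolus satisfies Inequality~\eqref{eq:main} with $c=2$.
\end{Theorem}

A lower bound with constant $\frac1{10}$ for arbitrary indices is given in \cite[Theorem 3.17]{approx}, and the conclusion of that paper asks how far $c$ can be decreased. The sequel \cite{diameter} bounds the diameter of the polytope of all weight vectors of a game. It obtains $c=2$ for every index whose values are themselves feasible weights, such as the average representation index \cite{average}. We know of no index for which a smaller constant has been proved, even asymptotically. The two most common indices admit no constant at all. For the Penrose-Banzhaf index see \cite{note}. The Shapley-Shubik index does approach the weights \cite{neyman}, but too slowly \cite{diameter}.

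Here we show that $c\ge\frac65$ for every efficient index, i.e., every index whose values are normalized to one. We also show that $\frac65+o(1)$ is attainable as $\Delta/\min\{q,1-q\}\to0$, which is the regime of the limit results. The earlier lower bounds compare two representations of a game. However, as usual in reconstruction problems, see e.g.\ \cite{fmn}, the optimal error is the radius of the set of candidates rather than half of its diameter. Our lower bound therefore uses four representations at once. For the upper bound we pass to a limit in which the representations become affine functions on a cube with a common integer part, and we determine the largest radius of such a family.

Section~\ref{sec:prelim} fixes the notation and provides two tools. The lower and the upper bound are Theorem~\ref{thm:lower} and Theorem~\ref{thm:upper} in Section~\ref{sec:main}. In Section~\ref{sec:impl} we read off the best constant and show that the nucleolus does not attain it. Open questions are listed in Section~\ref{sec:concl}, and the longer proofs are in Appendix~\ref{sec:proofs}.

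\section{Preliminaries}\label{sec:prelim}

\subsection{Games, representations and power indices}

A \emph{simple game} on a set $N$ of $n$ voters divides the coalitions $S\subseteq N$ into winning and losing ones, such that $\emptyset$ loses, $N$ wins, and supersets of winning coalitions win. It is \emph{constant-sum} if exactly one of $S$ and $N\setminus S$ wins for each $S$. A \emph{passer} is a voter who wins alone. Two voters are \emph{equivalent} if exchanging them preserves the game.

We write $\one_S$ for the indicator vector of $S$, $x(S)=\sum_{i\in S}x_i$, and $x(h)=\langle x,h\rangle$ for $h\in[0,1]^N$. Let $\Sigma=\{x\in\R^N_{\ge0}:x(N)=1\}$. A \emph{representation} of a game $v$ is a pair $(q;w)\in(0,1)\times\Sigma$ such that $S$ wins if and only if $w(S)\ge q$. In this case $v=[q;w]$ is called \emph{weighted}. We set $\Delta(w)=\max_iw_i$ and $\mu(q)=\min\{q,1-q\}$.

A \emph{rough representation} is a pair $(\tau;y)$ with $y\ge0$ and $y(S)\le\tau\le y(T)$ for all losing $S$ and winning $T$. If the game is weighted and $y\in\Sigma$, then mixing with a representation shows that $(\tau;y)$ is a limit of representations.

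A \emph{power index} $\varphi$ assigns a vector $\varphi(v)\in\R^N$ to each weighted game $v$. It is \emph{efficient} if $\Vert\varphi(v)\Vert_1=1$, \emph{positive} if $0\ne\varphi(v)\ge0$, and \emph{symmetric} if equivalent voters get equal values.

\subsection{Comparing two representations}

For $x\in\Sigma$ and $0<q<1$ let
$$
H(x,q)=\{h\in[0,1]^N:x(h)=q\},\qquad
\omega_{x,q}(y)=\max_{h,h'\in H(x,q)}\bigl(y(h)-y(h')\bigr).
$$
The first lemma is a variant of the greedy argument of \cite{knn,approx}.

\begin{Lemma}\label{lem:width}
Let $x,y\in\Sigma$ and $q,q'\in(0,1)$.
\begin{itemize}
\item[(a)] We have $\Vert x-y\Vert_1\le\max\{2,\frac1{2\mu(q)}\}\cdot\omega_{x,q}(y)$.
\item[(b)] If $[q;x]=[q';y]$, then $|q-q'|\le\Delta(y)$ and $\Vert x-y\Vert_1\le\max\{4,\frac1{\mu(q)}\}\cdot\Delta(y)$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Replacing $h$ by $\one_N-h$ we may assume $q\le\frac12$. Choose $S$ with $s:=x(S)\le\frac12$ and $|y(S)-s|=\frac12\Vert x-y\Vert_1$. The vector $h=q\one_N+t(\one_S-s\one_N)$ satisfies $y(h)=q+t(y(S)-s)$. It lies in $H(x,q)$ for $-\frac q{1-s}\le t\le\min\{\frac qs,\frac{1-q}{1-s}\}$, an interval of length at least $\min\{4q,1\}$.

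(b) A vertex $h$ of $H(x,q)$ has at most one fractional entry. So there are a losing coalition $S$ and a winning coalition $S\cup\{i\}$ with $\one_S\le h\le\one_{S\cup\{i\}}$. Both $y(h)$ and $q'$ lie in $[y(S),y(S)+y_i]$. Hence $|y(h)-q'|\le\Delta(y)$ on all of $H(x,q)$. Take $h=q\one_N$ for the first claim and use (a) for the second.
\end{proof}

The second lemma is the usual factor two estimate from bin packing.

\begin{Lemma}\label{lem:packing}
Let $X$ be a winning coalition of a simple game without passers, and let $r=r(X)\ge2$ be the least number of losing coalitions that partition $X$. Then $r\tau/2\le y(X)\le r\tau$ for each rough representation $(\tau;y)$.
\end{Lemma}

\begin{proof}
Each part has weight at most $\tau$. By minimality any two parts together win and have weight at least $\tau$. Average over all pairs of parts.
\end{proof}

\section{Sharp inequalities between weights and power}\label{sec:main}

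\subsection{Lower bounds from a tie-breaking board}

Let $v_{b,k}$ be the game with $b$ partners and three directors in which a coalition wins if it contains more than $k$ partners, or exactly $k$ partners and at least two directors. Games of this type were used in \cite[Lemma 6]{note} as examples for the Penrose-Banzhaf index. The idea of playing representations off against each other is from \cite[Lemma 3.4]{approx}.

\begin{Theorem}\label{thm:lower}
Let $\varphi$ be a power index.
\begin{itemize}
\item[(i)] If $\varphi$ is efficient and $q_0\in(0,1)$, then there is a sequence of representations $(q;w)$ with $q\to q_0$, $\Delta(w)\to0$, and
$$\Vert\varphi([q;w])-w\Vert_1\ge\left(\tfrac{12}5-o(1)\right)\Delta(w).$$
For $q_0=\frac12$ all quotas can be taken equal to $\frac12$.
\item[(ii)] Without efficiency, the statement for $q_0=\frac12$ holds with $\frac{13}6$ in place of $\frac{12}5$.
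\end{itemize}
\end{Theorem}

\begin{proof}
Let $b$ be large and even, and let $k=\lfloor q_0b\rfloor$. Give weight $1$ to the partners. Give the directors weights that satisfy the strict triangle inequalities and have sum $a<2$. With quota $k+a/2$ we obtain $v_{b,k}$. After normalization the maximum weight is at most $1/b$ and the quota is $q_0+O(1/b)$. The quota is exactly $\frac12$ if $q_0=\frac12$. Let $w^0,w^1,w^2,w^3\in\Sigma$ be the limit cases in which the directors have weights $(0,0,0)$, $(0,1,1)$, $(1,0,1)$, and $(1,1,0)$.

(i) Taking absolute values brings $p=\varphi(v_{b,k})$ at least as close to each weight vector, so assume $p\in\Sigma$. Let $t$ be the total power of the directors. Then $\Vert p-w^0\Vert_1\ge2t$. The two weakest directors have power at most $2t/3$ together, so $\Vert p-w^j\Vert_1\ge\frac4{b+2}-\frac{4t}3$ for some $j\ge1$. Averaging with coefficients $\frac25$ and $\frac35$ shows that one of the distances is at least $\frac{12}{5(b+2)}$.

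(ii) With relative quota $\frac12$ we also obtain $v_{b,b/2}$ if the directors have weight $\frac12$, partner $i$ has weight slightly above $\frac12$, and the other partners have weight $1$. Let $u^i\in\Sigma$ be the limit case. Choose $w$ at random: $w^0$ with probability $\frac13$, each of $w^1,w^2,w^3$ with probability $\frac16$, and each $u^i$ with probability $\frac1{6b}$.

The expectation of $|w_l-p_l|$ is smallest if $p_l$ is a median of $w_l$. For a director, $0$ is a median and the expectation is $(\frac13+\frac1{12}+o(1))/b$. For a partner, the median is $\frac1{b+2}$ and the expectation is $(\frac23+\frac16+\frac1{12}+o(1))/b^2$. Summing over all voters gives $\mathbb E\Vert w-p\Vert_1\ge(\frac{13}6-o(1))/b$ for every $p\in\R^N$.
\end{proof}

\subsection{Affine functions with a common integer part}

In the example each partner shifts the weight of a coalition by one unit. The game therefore records, for each set of directors, only the integer part of its weight minus the quota. This suggests the following notion.

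\begin{Definition}
Let $I$ be a finite set. Finitely many affine functions $L^j(S)=\theta_j+a^j(S)$ on $2^I$ are \emph{coherent} if for each $S\subseteq I$ all values $L^j(S)$ lie in a common interval $[k,k+1]$ with $k\in\mathbb Z$.
\end{Definition}

Given $\sigma\in\{\pm1\}^I$ and $J\subseteq I$, we use the norm
$$
\Vert d\Vert_*=\Vert d\Vert_1+\max\{|\langle\sigma,d\rangle|,|d(J)|\}\le2\Vert d\Vert_1.
$$
The term $\langle\sigma,d\rangle$ will account for the normalization of the weights, and $J$ for a perturbation that is spread over many voters. The first step is to show that a coherent family of large diameter crosses essentially only one integer.

\begin{Lemma}\label{lem:structure}
Let $f\colon2^I\to\mathbb Z$, and let $L,L'$ be affine functions with $f<L<f+1$ and $f<L'<f+1$. If their linear parts have $\Vert\cdot\Vert_1$-distance larger than $\frac32$, then there is an integer-valued affine function $A$ such that $f-A$ takes values in $\{-1,0\}$.
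\end{Lemma}

\begin{proof}
Normalize at a coalition where $|L-L'|$ is maximal and apply Lemma~\ref{lem:packing}; see Appendix~\ref{sec:proofs}.
\end{proof}

This reduces the problem to a single constant-sum game, whose weights may be large.

\begin{Lemma}\label{lem:cone}
Consider a constant-sum weighted game on $N$, a vector $\sigma\in\{\pm1\}^N$, and a set $J$ of at least $40$ pairwise equivalent voters. Let $W$ consist of all $w\in\Sigma$ that are constant on $J$ and for which $(\frac12;w)$ is a rough representation. Then there is a vector $p$, constant on $J$, with $\Vert w-p\Vert_*\le\frac65$ for all $w\in W\cup\{0\}$.
\end{Lemma}

\begin{proof}
Distinguish cases according to the winning coalitions of size two; see Appendix~\ref{sec:proofs}.
\end{proof}

\begin{Proposition}\label{prop:coherent}
Let $L^j(S)=\theta_j+a^j(S)$ be coherent, $\sigma\in\{\pm1\}^I$, and $J\subseteq I$ with $|J|\ge40$. Assume that each $a^j$ is constant on $J$ with a value in $[0,\frac12]$. Then there is a vector $z$, constant on $J$, with $\Vert a^j-z\Vert_*\le\frac{12}5$ for all $j$.
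\end{Proposition}

\begin{proof}
Let $\overline L$ be the average of the $L^j$ and $f=\lfloor\overline L\rfloor$. Then $f\le L^j\le f+1$, and $f<\overline L+\varepsilon<f+1$ for small $\varepsilon>0$. Moving each $L^j$ slightly towards $\overline L+\varepsilon$, and taking a limit at the end, we may assume $f<L^j<f+1$.

Suppose first that the $a^j$ have pairwise $\Vert\cdot\Vert_1$-distances at most $\frac32$. Map their convex hull to the plane by $d\mapsto(\langle\sigma,d\rangle,d(J))$. The bounding box of the image has sides of length at most $\frac32$. Its center belongs to the image, since every closed half-plane containing the center contains a whole side of the box. A preimage $z$ of the center in the convex hull satisfies $\Vert a^j-z\Vert_*\le\frac32+\frac34$.

Otherwise take $A$ from Lemma~\ref{lem:structure}, with linear part $a\in\mathbb Z^I$. The functions $L^j-A$ take values in $(-1,1)\setminus\{0\}$ and have the same signs. In particular $\Vert a^j-a\Vert_1<2$.

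If $a$ does not vanish on $J$, let $z$ arise from $a$ by setting the entries in $J$ to zero. If $\alpha$ is the value of $a^j$ on $J$, then $2>\Vert a^j-z\Vert_1+1-2\alpha$ and $40\alpha\le\Vert a^j-z\Vert_1$. Hence $\Vert a^j-z\Vert_1<\frac{20}{19}$, which suffices.

Now let $a$ vanish on $J$. Add an element $0$ with $\sigma_0=1$ and write $(L^j-A)(S)=\langle u^j,\chi\rangle$, where $\chi_i=1$ for $i\in S\cup\{0\}$ and $\chi_i=-1$ otherwise. Then $u^j=\frac12(a^j-a)$ on $I$ and $\Vert u^j\Vert_1<1$. For every sign vector $\chi$, the sign of $\langle u^j,\chi\rangle$ is non-zero and independent of $j$.

If $u^j_i$ is positive for one $j$ and negative for another, then this common sign does not depend on $\chi_i$. We then split $i$ into two elements with the same $\sigma_i$, carrying $\max\{u^j_i,0\}$ and $\min\{u^j_i,0\}$. Afterwards we reverse the signs of $\sigma_i$ and all $u^j_i$ in each coordinate with a negative entry. Neither step affects $J$.

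The $u^j$ are now non-negative and define the same constant-sum game by simple majority. So they lie in the convex hull of $W\cup\{0\}$, and Lemma~\ref{lem:cone} gives $p$ with $\Vert u^j-p\Vert_*\le\frac65$. Undoing the reversals, adding up split coordinates, and deleting coordinate $0$ do not increase the norm. With the resulting $p$ take $z=a+2p$.
\end{proof}

\subsection{Upper bounds for a minimax index}

Let $\kappa(q)=\frac{12}5$ for $\frac14\le q\le\frac34$, and let $\kappa(q)=1/\mu(q)$ for all other $q\in(0,1)$. Note that $\frac{12}5\le\kappa(q)\le\frac{6}{5\mu(q)}$.

\begin{Definition}
The \emph{minimax index} $\varphi^\star(v)$ is the point of least Euclidean norm among the minimizers $p\in\Sigma$ of
$$
\sup\left\{\frac{\Vert p-w\Vert_1}{\kappa(q)\Delta(w)}:[q;w]=v\right\}.
$$
\end{Definition}

The supremum is convex in $p$, and it is continuous because $\Delta(w)\ge1/n$. So $\varphi^\star$ is well defined, positive, efficient, and symmetric. The next lemma reduces its analysis to a bounded number of representations.

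\begin{Lemma}\label{lem:sample}
For a finitely supported distribution $\nu$ on $\Sigma$ let $\rho(\nu)=\min_{p\in\Sigma}\mathbb E_{w\sim\nu}\Vert w-p\Vert_1$. Let $0<\eta<\frac12$, and let $\hat\nu$ be the empirical distribution of $m\ge\eta^{-5}$ independent samples. Then $\mathbb E\rho(\hat\nu)\ge(1-\eta)^2\rho(\nu)$.
\end{Lemma}

\begin{proof}
Express $\rho$ by the distribution functions of the coordinates; see Appendix~\ref{sec:proofs}.
\end{proof}

\begin{Lemma}\label{lem:limit}
Fix $m$ and consider a sequence of weighted games, each with representations $(q^1;w^1),\dots,(q^m;w^m)$. If $\Delta:=\Delta(w^1)\to0$ and $q^1\to q\in[\frac14,\frac34]$, then
$$
\liminf\ \frac1\Delta\,\min_{p\in\Sigma}\,\max_j\Vert w^j-p\Vert_1\le\frac{12}5.
$$
\end{Lemma}

\begin{proof}
Either $p=w^1$ suffices, or the representations converge to a coherent family and Proposition~\ref{prop:coherent} applies; see Appendix~\ref{sec:proofs}.
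\end{proof}

\begin{Theorem}\label{thm:upper}
For each $\varepsilon>0$ there is a $\delta>0$ such that every representation $(q;w)$ with $\Delta(w)\le\delta\mu(q)$, on any number of voters, satisfies
$$
\Vert\varphi^\star([q;w])-w\Vert_1\le(1+\varepsilon)\,\kappa(q)\,\Delta(w).
$$
\end{Theorem}

\begin{proof}
Otherwise there is a sequence of counterexamples $v=[\overline q;\overline w]$ with $\Delta(\overline w)/\mu(\overline q)\to0$. By the definition of $\varphi^\star$, for each $p\in\Sigma$ some representation of $v$ satisfies $\Vert p-w\Vert_1>(1+\varepsilon)\kappa(q)\Delta(w)$. By compactness finitely many representations serve all $p$. The minimax theorem gives a distribution on them under which this inequality holds in expectation for all $p$. By Lemma~\ref{lem:sample} there are $m$ representations of $v$, with $m$ depending only on $\varepsilon$, such that
\begin{equation}\label{eq:bad}
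\min_{p\in\Sigma}\sum_{j=1}^m\Vert w^j-p\Vert_1>\left(1+\tfrac\varepsilon2\right)\sum_{j=1}^m\kappa(q^j)\Delta(w^j).
\end{equation}
Let $\Delta(w^1)$ be the smallest of the $\Delta(w^j)$. Lemma~\ref{lem:width}(b) with $y=\overline w$ shows that the left hand side tends to zero, so $\Delta(w^1)\to0$. By the same lemma all $q^j$ converge to one $q\in[0,1]$ along a subsequence.

If $q\notin[\frac14,\frac34]$, then Lemma~\ref{lem:width}(b) eventually gives $\Vert w^j-w^1\Vert_1\le\kappa(q^j)\Delta(w^1)$, contradicting \eqref{eq:bad}. If $q\in[\frac14,\frac34]$, then \eqref{eq:bad} contradicts Lemma~\ref{lem:limit}, since $\kappa\ge\frac{12}5$.
\end{proof}

\section{Implications for the constant and for the nucleolus}\label{sec:impl}

Theorem~\ref{thm:lower} at quota $\frac12$ and Theorem~\ref{thm:upper} give the following.

\begin{Corollary}
Let $c(\delta)$ be the infimum of all $c$ such that some efficient power index satisfies Inequality~\eqref{eq:main} whenever $\Delta\le\delta\min\{q,1-q\}$. Then $c(\delta)\ge\frac65$ for all $\delta>0$, and $\lim_{\delta\to0}c(\delta)=\frac65$. No power index, efficient or not, satisfies Inequality~\eqref{eq:main} with $c<\frac{13}{12}$.
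\end{Corollary}

The two theorems also show that the denominator in \eqref{eq:main} does not describe the optimal error for moderate quotas. On every subinterval of $[\frac14,\frac34]$ of positive length, the best worst case error of an efficient index is $(\frac{12}5+o(1))\Delta$.

The improvement over Theorem~\ref{thm:knn} requires a different index.

\begin{Lemma}
For the nucleolus the constant $2$ cannot be decreased, even for $q=\frac12$ and $\Delta\to0$.
\end{Lemma}

\begin{proof}
Let ties among an even number $b$ of partners be resolved by majority among $2t-1$ directors. This game is constant-sum. With weight $t$ for partners and weight $1$ for directors, all minimal winning coalitions have weight $(b/2+1)t$, and each voter belongs to one of them. Peleg \cite{peleg} proved that under these conditions the nucleolus is the normalized weight vector. So the directors get $\frac{2t-1}{bt+2t-1}$ in total, which tends to $\frac2{b+2}$ as $t\to\infty$. The game also has representations with $q=\frac12$ and $\Delta\le1/b$ in which the directors have arbitrarily small total weight. Thus $c\ge\frac{2b}{b+2}$.
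\end{proof}

\section{Conclusions and open problems}\label{sec:concl}

For efficient indices and small weights, the constant in Inequality~\eqref{eq:main} can be lowered from $2$ to $\frac65+o(1)$ and no further. Our upper bound is asymptotic, and the proof gives no explicit $\delta$. We do not know whether $c=\frac65$ is attainable for all weighted games. For indices that need not be efficient, we have only located the asymptotic constant in $[\frac{13}{12},\frac65]$.

For quotas outside $[\frac14,\frac34]$ our bounds do not meet. Perturbing equal weights as in the proof of \cite[Lemma 3.1]{diameter} forces an error of about $\Delta/(2\mu(q))$. This raises the question whether the optimal factor is $\max\{\frac{12}5,\frac1{2\mu(q)}\}$ throughout. It would also be of interest to attain $\frac65$ with an index that has a bargaining interpretation or is easy to compute.

\appendix
\section{Postponed proofs}\label{sec:proofs}

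\begin{proof}[Proof of Lemma~\ref{lem:structure}]
We may exchange $L$ and $L'$, replace $S$ by $S\triangle S_0$ for a fixed $S_0$, and subtract an integer-valued affine function from $f$, $L$, and $L'$. So assume that $(L-L')(\emptyset)=\max|L-L'|$ and that $f$ vanishes on $\emptyset$ and on all singletons. Write
$$
L(S)=1-s-x(S),\qquad L'(S)=t+y(S).
$$
Then $s,t>0$, $x_i>-s$, $y_i>-t$, and $\ell:=x+y\ge0$. Moreover $\frac32<\ell(I)\le2(1-s-t)$, so $s+t<\frac14$. The sets $X=\{i:x_i<0\}$ and $Y=\{i:y_i<0\}$ are disjoint. The function $L$ is maximal at $X$, and $L'$ is minimal at $Y$. By $|x|$ and $|y|$ we denote the vectors of absolute values.

Call $S$ a \emph{block} if it is a minimal subset of $X$ with $|x|(S)>s$, or a minimal subset of $Y$ with $|y|(S)>t$. A block in $X$ has $|x|(S)<2s$ and $L(S)>1$. Hence $L'(S)>1$, i.e., $y(S)>1-t$. The same reasoning applies in $Y$, so each block has $\ell(S)>1-2(s+t)$. As $3-6(s+t)>2(1-s-t)$, there are no three disjoint blocks.

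Removing blocks one by one, we conclude $|x|(X)\le5s$ and $|y|(Y)\le5t$. Thus $L<2$ and $L'>-1$, so $f$ takes values in $\{-1,0,1\}$. If $f$ omits $1$ or $-1$, then a constant $A$ will do.

Otherwise $f(X)=1$ and $f(Y)=-1$. Each of $X$ and $Y$ contains a block, so neither contains two disjoint ones. Therefore
\begin{equation}\label{eq:blocks}
|x|(X)\le3s,\quad|y|(Y)\le3t,\quad|y|(X)>1-t,\quad|x|(Y)>1-s.
\end{equation}
Define two games on $X\cup Y$. In the first, $R$ wins if $f(X\triangle R)\le0$. It has the rough representations $(L(X)-1;|x|)$ and $(L'(X)-1;|y|)$. In the second, $R$ wins if $f(Y\triangle R)\ge0$. It has the rough representations $(-L(Y);|x|)$ and $(-L'(Y);|y|)$. No coalition meets any of these quotas exactly. Both $X$ and $Y$ win in both games, by $f(\emptyset)=0$, \eqref{eq:blocks}, $L(X)-1\le2s$, and $-L'(Y)\le2t$.

If one of the games had no passer, then Lemma~\ref{lem:packing} would give
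$$
\tfrac34<|y|(X)\cdot|x|(Y)\le4\,|x|(X)\cdot|y|(Y)\le36st<\tfrac9{16}.
$$
So both games have a passer, and an element $i\in X\cup Y$ with maximal $|x_i|$ is a passer in both.

If $S$ differs from $X$ at $i$, then $L(S)\le L(X\triangle\{i\})<1$, so $f(S)\le0$. If not, then $S$ differs from $Y$ at $i$, and $L'(S)\ge L'(Y\triangle\{i\})>0$ gives $f(S)\ge0$. Set $A(S)=0$ in the first case and $A(S)=1$ in the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
Recall that $\Vert d\Vert_1\le\frac35$ implies $\Vert d\Vert_*\le\frac65$. Since $\sigma$ and $-\sigma$ give the same norm, we may assume that $Q=\{i:\sigma_i=-1\}$ loses. Then $\langle\sigma,w\rangle=1-2w(Q)\ge0$ on $W$. In each case below we assume that no earlier case applies.

\smallskip
\emph{Case 1: $J$ wins.} Let $w,z\in W$ have the values $\alpha,\beta\in(0,\frac1{40}]$ on $J$. Each $S\subseteq N\setminus J$ loses. If $S$ needs exactly $k$ members of $J$ to win, then $(\frac12-w(S))/\alpha$ and $(\frac12-z(S))/\beta$ lie in $[k-1,k]$. As this holds for all $S$, we have $\Vert w/\alpha-z/\beta\Vert_1\le2$. Hence $|1-\alpha/\beta|\le2\alpha$ and $\Vert w-z\Vert_1\le4\alpha\le\frac1{10}$. Take $p=z/2$ for a fixed $z\in W$.

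\smallskip
\emph{Case 2: no coalition of at most two voters wins.} We claim that for all $z,w\in W$ and $T\subseteq N$,
\begin{equation}\label{eq:sixth}
z(T)>\tfrac13\quad\Longrightarrow\quad w(T)\ge\tfrac16.
\end{equation}
We may assume that $T$ loses. Put $U=N\setminus T$, $a=\frac12-z(T)<\frac16$, and $b=\frac12-w(T)$. We have to show $b\le\frac13$.

Suppose that $T\cup\{i\}$ loses for all $i\in U$. The game on $U$ in which $S$ wins if $S\cup T$ does has no passers. It has the rough representations $(a;z)$ and $(b;w)$. By Lemma~\ref{lem:packing}, $\frac12+a\le r(U)a$, so $r(U)\ge5$. The same lemma gives $\frac12+b\ge\frac52b$, as required.

Now suppose that $T\cup\{i\}$ wins. The game on $N\setminus\{i\}$ in which $S$ wins if $S\cup\{i\}$ does has no passers. It has the rough representations $(\tau;z)$ and $(\tau';w)$ with $\tau=\frac12-z_i$ and $\tau'=\frac12-w_i$. Both $T$ and $U'=U\setminus\{i\}$ win in it. With $r=r(U')$, Lemma~\ref{lem:packing} gives $a+\tau=z(U')\ge r\tau/2$ and
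$$r(T)\tau\ge z(T)>2a\ge(r-2)\tau.$$
So $r(T)\ge r-1$, and $b=w(U')-\tau'\le(r-1)\tau'\le2w(T)=1-2b$. This proves \eqref{eq:sixth}.

Let $z$ maximize $\langle\sigma,\cdot\rangle$ on $W$ and set $p=\frac35z$, so that $\Vert p\Vert_1=\frac35$. Let $w\in W$ and $d=w-p$. We have $d(T)\ge-\frac15$ for all $T$. This is clear if $z(T)\le\frac13$ or if $T$ wins, and otherwise $d(T)\ge\frac16-\frac3{10}$ by \eqref{eq:sixth}. Since $d(N)=\frac25$, we get $\Vert d\Vert_1\le\frac45$.

The choice of $z$ gives $\langle\sigma,d\rangle\le\frac25$. By \eqref{eq:sixth} with $w$ and $z$ exchanged, we have $w(Q)\le\frac13$ or $z(Q)\ge\frac16$. Either one gives $\langle\sigma,d\rangle\ge-\frac25$. Likewise $w(J)\le\frac13$ or $z(J)\ge\frac16$. Since $J$ loses, this gives $-\frac3{10}\le d(J)\le\frac25$. Altogether $\Vert d\Vert_*\le\frac65$.

\smallskip
\emph{Case 3: voter $1$, say, is a passer or belongs to at least six winning pairs.} Then $w_1\ge\frac25$ on $W$, and no other voter is equivalent to voter $1$. Take $p=\frac25\one_{\{1\}}$.

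\smallskip
Any two winning pairs intersect. So in the remaining cases they form a triangle on $\{1,2,3\}$, or a star with center $1$ and leaves $2,\dots,t+1$, where $1\le t\le5$. These at most six voters do not belong to $J$.

Put $R=N\setminus\{1,2\}$, $e=\frac12\one_{\{1,2\}}$, and $W'=\{w\in W:w(R)=\frac12\}$. For $w\in W\setminus\{e\}$ we have $0<w(R)\le\frac12$, and $w'=e+(w-e)/(2w(R))$ lies in $W'$. Indeed, $w'_1,w'_2\le\frac12=w'_1+w'_2$, so $w'\ge0$. Moreover, every winning coalition $S$ contains $\{1,2\}$ or has $e(S)=\frac12$. Hence $W$ lies in the convex hull of $W'\cup\{e\}$. Let $[\lambda_-,\lambda_+]\subseteq[0,\frac12]$ be the range of $w_1$ on $W'$. Let $G$ be the weighted game on $R$ in which $S$ wins if $S\cup\{1\}$ does. Each $w\in W'$ gives a rough representation $(w_2;w|_R)$ of $G$.

\smallskip
\emph{Case 4: $\lambda_+-\lambda_-\le\frac15$.} This condition is symmetric in voters $1$ and $2$, and we do not use which of them is the center. Take $p=(\lambda,\frac12-\lambda,0,\dots,0)$ with $\lambda\in[\lambda_-,\lambda_+]$. It has $\Vert\cdot\Vert_1$-distance $\frac12$ from $0$ and from $e$. For $w\in W'$ let $d=w-p$ and $\xi=w_1-\lambda$, so that $\Vert d\Vert_1=2|\xi|+\frac12$.

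If $\sigma_1=\sigma_2$, let $\lambda$ be the midpoint. Then $\Vert d\Vert_*\le2|\xi|+1\le\frac65$.

Otherwise assume $\sigma_1=1$ and $\sigma_2=-1$, and let $\lambda=\max\{\lambda_-,\lambda_+-\frac1{20}\}$. Then $-\frac3{20}\le\xi\le\frac1{20}$. From $\frac12-2\lambda\le\langle\sigma,d\rangle\le2\xi+\frac12$ we get
$$
\Vert d\Vert_1+|\langle\sigma,d\rangle|\le\max\{1+2|\xi|+2\xi,\ 2|\xi|+2\lambda\}\le\tfrac65.
$$
Here we used that $\lambda\le\frac9{20}$ if $\xi<0$.

It remains to check $2|\xi|+\frac12+w(J)\le\frac65$. This is clear if $w(J)\le\frac25$. Otherwise all voters in $R$ have weight at most $\frac1{10}$. The estimate for the quotas in Lemma~\ref{lem:width}(b) extends to rough representations by continuity. Applied to $G$, it gives $|\xi|\le\frac1{10}$, which suffices.

\smallskip
\emph{Case 5: $\lambda_+-\lambda_->\frac15$.} Suppose first that the winning pairs form a star. If $t=1$, then $G$ has no passers, and Lemma~\ref{lem:packing} gives $w_2\in[\frac1{2r},\frac1r]$ on $W'$, where $r=r(R)$. This forces $r=2$ and $w_2\ge\frac14$. In the same way $w_1\ge\frac14$, so $\lambda_-=\lambda_+$, a contradiction. Some $\tilde w\in W'$ has $\frac12-\tilde w_1>\frac15$, so it gives weight more than $\frac15$ to each leaf. As $\tilde w(R)=\frac12$, we have $t\in\{2,3\}$.

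Let $R'$ be the set of voters in no winning pair. For $w\in W$ put $s=w(R')$ and $\tau=\frac12-w_1$, and let $u$ be the restriction of $w$ to $N\setminus R'$. In each of the three situations $(u;s)$ lies in a simplex. We list its vertices multiplied by $60$.
\begin{itemize}
\item \emph{Triangle.} We have $u_i+u_j\ge\frac12$ for $i\ne j$ and $s\ge0$. The vertices are $(30,30,0;0)$, $(30,0,30;0)$, $(0,30,30;0)$, and $(15,15,15;15)$.
\item \emph{$t=2$.} The coalition $R'\cup\{1\}$ wins, and the restriction of $G$ to $R'$ has no passers. Since $\tilde w(R')<\frac3{10}$, Lemma~\ref{lem:packing} gives $r(R')=2$. So $\tau\le s\le2\tau$ and $u_2,u_3\ge\tau$ on $W$. The vertices are $(30,30,0;0)$, $(30,0,30;0)$, $(15,15,15;15)$, and $(20,10,10;20)$.
\item \emph{$t=3$.} Since $\tilde w(R')<\frac1{10}$, the coalition $R'\cup\{1\}$ loses. So $0\le s\le\tau$ and $u_2,u_3,u_4\ge\tau$ on $W$. The vertices are $(30,30,0,0;0)$, $(30,0,30,0;0)$, $(30,0,0,30;0)$, $(15,15,15,15;0)$, and $(20,10,10,10;10)$.
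\end{itemize}
Table~\ref{tab:centers} gives a vector $p$ vanishing on $R'$ for each $\sigma$, up to symmetry and a global sign. Let $F(u;s)$ be $s$ plus the larger of the $\Vert\cdot\Vert_1$-norms of the positive and the negative part of $(\sigma_i(u_i-p_i))_i$. Then $\Vert w-p\Vert_*\le2F(u;s)$. Substitution shows $60F\le36$ at the origin and at all listed vertices. Since $F$ is convex, the proof is complete.
\end{proof}

\begin{table}[ht]
\begin{tabular}{ccc|ccc}
\hline
pairs&$\sigma$&$60p$&pairs&$\sigma$&$60p$\\
\hline
triangle&$({+},{+},{+})$&$(12,12,12)$&$t=3$&$({+},{+},{+},{+})$&$(24,3,3,3)$\\
triangle&$({+},{+},{-})$&$(18,18,12)$&$t=3$&$({+},{+},{+},{-})$&$(24,0,0,0)$\\
$t=2$&$({+},{+},{+})$&$(18,9,9)$&$t=3$&$({+},{+},{-},{-})$&$(24,6,3,3)$\\
$t=2$&not constant&$(24,9,9)$&$t=3$&$({+},{-},{-},{-})$&$(24,6,6,6)$\\
\hline
\end{tabular}
\medskip
\caption{Centers for Case 5 of Lemma~\ref{lem:cone}.}\label{tab:centers}
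\end{table}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Define $a(i,t)=\nu(w_i>t)$ on $N\times[0,1]$, so that $\int a=1$. Let $\psi_\theta(a)=\min\{a,\theta\}-\theta a$. For $p\in\Sigma$ and $\theta\in[0,1]$ we have
$$
\tfrac12\,\mathbb E\Vert w-p\Vert_1=\int_{t\ge p_i}a\ \ge\ \int\min\{a,\theta\}-\theta=\int\psi_\theta(a).
$$
Equality holds if $a\ge\theta$ for $t<p_i$ and $a\le\theta$ for $t>p_i$. Such $p$ and $\theta$ exist because $a$ is non-increasing in $t$. Hence $\rho(\nu)=2\max_\theta\int\psi_\theta(a)$. The same holds for $\hat\nu$ and its function $\hat a$.

The integral is concave in $\theta$ and vanishes at $0$ and $1$. So some $\theta\in[\eta,1-\eta]$ attains at least $1-\eta$ times the maximum. At a point with $a\le\theta$, the inequalities of Cauchy-Schwarz and Markov give
$$
\psi_\theta(a)-\mathbb E\psi_\theta(\hat a)=\mathbb E\max\{\hat a-\theta,0\}\le\sqrt{a/m}\,\sqrt{a/\eta}\le\eta^2a\le\eta\,\psi_\theta(a).
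$$
Points with $a>\theta$ are covered by $\psi_\theta(a)=\psi_{1-\theta}(1-a)$. Now integrate.
\end{proof}

For Lemma~\ref{lem:limit} we need a refinement of Lemma~\ref{lem:width}(a).

\begin{Lemma}\label{lem:layer}
Let $x$ be the uniform distribution on a finite set $D$, let $q\in[\frac14,\frac34]$, and put $\omega=\omega_{x,q}$. For each $g\in\R^D$ with $g(D)=0$ there is a number $\beta$ with $|\beta|\le\omega(g)$ such that
$$
|2g(A)-t\beta|\le(2-|t|)\,\omega(g)\qquad\text{for all }A\subseteq D,\text{ where }t=1-2x(A).
$$
In particular, $\Vert g\Vert_1\le2\omega(g)$.
\end{Lemma}

\begin{proof}
The vector $g$ is a non-negative combination of vectors $(\one_C-x(C)\one_D)/|D|$ with nested sets $C$. The same $h,h'$ are optimal for all of them in the definition of $\omega$, so $\omega$ is additive on this combination. It therefore suffices to treat one such vector. Changing its sign, we may assume $\gamma:=x(C)\le\frac12$. Then $\omega(g)=\min\{\gamma,\mu(q)\}$, and we take $\beta=\omega(g)$.

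With $s=x(A)$ we have $g(A)\le\min\{\gamma(1-s),s(1-\gamma)\}$. This is at most $\min\{\gamma,\frac14\}\le\omega(g)$, and also at most $2(1-s)\omega(g)=(1+t)\omega(g)$. So $2g(A)\le(2+t-|t|)\omega(g)$. The lower bound follows by passing to $D\setminus A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
We freely pass to subsequences. Let $x^j=w^j/\Delta$ and $Q^j=q^j/\Delta$. By Lemma~\ref{lem:width}(b), eventually $|Q^j-Q^1|\le1$ and $\Vert x^j-x^1\Vert_1\le5$. Let $B=\{i:x^1_i>\frac12\}$, and let $\lambda\in(\frac12,1]$ be a median of $x^1$ on $B$, with $\lambda=1$ if $B=\emptyset$.

\smallskip
\emph{Step 1: the case $\Vert x^1-\lambda\one_B\Vert_1\to\infty$.} Match the lighter half of $B$ with the heavier half. A \emph{move} either adds a voter outside $B$ or replaces a voter of the lighter half by its match. Each move increases the $x^1$-weight by an amount in $[0,\frac12]$, and these amounts sum to $\Vert x^1-\lambda\one_B\Vert_1$.

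So we can form a number of disjoint groups of moves that tends to infinity, each with total increase at least $3$. For one of the groups, the set $R$ of voters involved satisfies
$$w^1(R)+\sum_j\sum_{i\in R}|x^j_i-x^1_i|=o(1).$$
Performing its moves one by one gives sets $R_0,\dots,R_k\subseteq R$.

Fix $j$, let $d=x^j-x^1$, and let $h\in H(w^1,q^1)$. Set the entries of $h$ in $R$ to zero. Then mix in a share $o(1)$ of $0$ or of $\one_{N\setminus R}$, so that the $x^1$-weight becomes $Q^1-x^1(R_0)-\frac32$. This changes $d(h)$ by $o(1)$. Among the vectors in $[0,1]^{N\setminus R}$ of this weight choose a vertex that maximizes $d$, and round its fractional entry without decreasing $d$. We get $S\subseteq N\setminus R$ with $d(S)\ge d(h)-o(1)$, such that $S\cup R_0$ loses and $S\cup R_k$ wins.

The last losing coalition $T=S\cup R_l$ has $x^1(T)\ge Q^1-\frac12$. Hence $Q^j>x^j(T)\ge Q^1-\frac12+d(h)-o(1)$. Minimizing $d$ instead and using the first winning coalition gives $Q^j\le Q^1+\frac12+d(h)+o(1)$. Both bounds are uniform in $h$, so $\omega_{w^1,q^1}(w^j)\le(1+o(1))\Delta$. By Lemma~\ref{lem:width}(a), $\Vert w^j-w^1\Vert_1\le(2+o(1))\Delta$, and $p=w^1$ suffices.

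\smallskip
\emph{Step 2: passing to the limit.} Now let $\Vert x^1-\lambda\one_B\Vert_1$ be bounded and put $b=|B|$. Then $1/\Delta=\lambda b+O(1)$, so $b\to\infty$ and $1/b\le(1+o(1))\Delta$. The vectors $e^j=bw^j-\one_B$ have sum zero and bounded $\Vert\cdot\Vert_1$-norm.

Fix $\eta>0$. It suffices to find $e$ with $e(N)=0$ and
\begin{equation}\label{eq:goal}
\Vert e^j-e\Vert_1\le\tfrac{12}5+O(\eta)+o(1)\qquad\text{for all }j,
\end{equation}
where the implied constant does not depend on $\eta$. Indeed, we can then take $p=(\one_B+e)/b$. If $p$ has negative entries, replacing it by its normalized positive part does not increase the distance to any point of $\Sigma$.

Put $e_i=(e^1_i,\dots,e^m_i)$ and $D=\{i\in B:\Vert e_i\Vert_1\le b^{-1/2}\}$, so that $|B\setminus D|=O(\sqrt b)$. Partition the voters $i\notin D$ with $e_i\ne0$ into classes $E_s$, $s\in I$, within which the directions $e_i/\Vert e_i\Vert_1$ have $\Vert\cdot\Vert_1$-distance at most $\eta$. The number of classes can be bounded in terms of $m$ and $\eta$, so we may take $I$ to be fixed. We may also assume that $e^j(E_s)\to a^j_s$ and $\lfloor bq^1\rfloor-bq^j\to\theta_j$. By Blaschke's selection theorem we may assume that the sets
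$$
\Bigl\{(e^1(h),\dots,e^m(h)):h\in[0,1]^D,\ \textstyle\sum_ih_i=q|D|\Bigr\}
$$
converge in the Hausdorff metric to a compact convex set $P\subseteq\R^m$. We claim that
\begin{equation}\label{eq:chain}
(\theta_j+a^j(S))_{j}+P\ \subseteq\ \mathcal C:=\bigcup_{k\in\mathbb Z}[k,k+1]^m\qquad\text{for all }S\subseteq I.
\end{equation}

To see this, let $y\in P$ and $k\in\mathbb Z$, and choose $h$ as above with $e^j(h)\to y_j$. We want to complete $\bigcup_{s\in S}E_s$ by voters from $D$ to a coalition $T$ with $|T\cap B|=\lfloor bq^1\rfloor-k$. This takes $q|D|+o(b)$ voters. Mixing $h$ with a share $o(1)$ of $0$ or $\one_D$ makes $\sum_ih_i$ equal to that number. Keeping this sum and all $e^j(h)$ fixed, pass to a vertex. It has at most $m+1$ fractional entries, which we round while preserving the sum. These steps change $e^j(h)$ by $o(1)$. The resulting coalition satisfies
$$b\,(w^j(T)-q^j)\to\theta_j+a^j(S)+y_j-k.$$
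The limit cannot be positive for one $j$ and negative for another. As $k$ is arbitrary, \eqref{eq:chain} follows.

Let $\pi_s$ be the probability vector on $E_s$ proportional to $\Vert e_i\Vert_1$. For $u\in\R^I$ set
$$
\Phi(u)=\sum_su_s\pi_s-u(I)\frac{\one_D}{|D|},\qquad\text{so that}\quad\Vert\Phi(u)\Vert_1=\Vert u\Vert_1+|u(I)|.
$$
Let $g^j$ be the restriction of $e^j$ to $D$ minus its mean on $D$. By the choice of the classes and $e^j(N)=0$,
\begin{equation}\label{eq:split}
\Vert e^j-\Phi(a^j)-g^j\Vert_1=O(\eta)+o(1).
\end{equation}
Below, $\omega$ is as in Lemma~\ref{lem:layer}, and $K\ge\max\{40,1/\eta\}$ is a sufficiently large fixed integer.

\smallskip
\emph{Step 3: each translate of $P$ in \eqref{eq:chain} lies in a single cube.} Let $\omega_j=\lim\omega(g^j)$ be the length of the $j$th projection of $P$. Add $K$ new elements to $I$. For each $j$ and each new element $l$, add to $\theta_j+a^j(S\cap I)$ one endpoint of that projection if $l\in S$ and the other endpoint if $l\notin S$. Doing this in both ways gives two affine functions with linear parts $a^j\pm\omega_j\one_{\{l\}}$. All these functions together are coherent.

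Apply Proposition~\ref{prop:coherent} with all $\sigma_i=1$ and a set $J$ of $40$ further elements with coefficient zero. The resulting $z$ has $|z_l|=O(1/K)$ for one of the $K$ new elements $l$. Deleting the coordinates outside $I\cup\{l\}$ does not increase $\Vert d\Vert_1+|\sum_id_i|$. With $u=a^j-z|_I$, the worse of the two signs gives
$$\Vert u\Vert_1+|u(I)|+2\omega_j\le\tfrac{12}5+O(\eta).$$
By Lemma~\ref{lem:layer}, $\Vert g^j\Vert_1\le2\omega_j+o(1)$. So \eqref{eq:split} shows that $e=\Phi(z|_I)$ satisfies \eqref{eq:goal}.

\smallskip
\emph{Step 4: some translate of $P$ does not lie in a single cube.} Then, for some integer $k$, the translate has points with coordinate sum below $mk$ and points with coordinate sum above $mk$. The only point of $\mathcal C$ with sum $mk$ is $(k,\dots,k)$, so every segment joining points of the two kinds passes through it. Hence $P$ is a segment, with endpoints $y$ and $y+\alpha$, where $0\ne\alpha\ge0$.

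Choose $j_0$ with $\alpha_{j_0}>0$ and put $g=g^{j_0}/\omega(g^{j_0})$. As $P$ has direction $\alpha$, we have $\omega(g^j-\alpha_jg)\to0$. So $\Vert g^j-\alpha_jg\Vert_1\to0$ by Lemma~\ref{lem:layer}. We may assume that the numbers $\beta\in[-1,1]$ which that lemma assigns to $g$ converge.

Add a set $J$ of $K$ new elements to $I$. By \eqref{eq:chain} the functions
$$\theta_j+y_j+a^j(S\cap I)+\alpha_j|S\cap J|/K$$
are coherent. Let $\sigma$ equal $1$ on $I$, and let its mean on $J$ be within $2/K$ of the limit of $\beta$. Take $z$ from Proposition~\ref{prop:coherent} and set $e=\Phi(z|_I)+z(J)g$.

Put $u=a^j-z|_I$ and $\xi=\alpha_j-z(J)$. Let $A\subseteq D$ be the set on which $\xi g-u(I)\one_D/|D|$ is positive, and let $t=1-2|A|/|D|$. By Lemma~\ref{lem:layer},
\begin{align*}
\Vert\Phi(u)+\xi g\Vert_1&=\Vert u\Vert_1+2\xi g(A)+t\,u(I)\\
&\le\Vert u\Vert_1+|t|\,|u(I)+\beta\xi|+(2-|t|)\,|\xi|\\
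&\le\Vert u\Vert_1+|\xi|+\max\{|u(I)+\beta\xi|,|\xi|\}.
\end{align*}
Up to $O(\eta)+o(1)$, the last line is the $\Vert\cdot\Vert_*$-distance between $z$ and the linear part of the $j$th function, which is at most $\frac{12}5$. Together with \eqref{eq:split} this gives \eqref{eq:goal}.
\end{proof}

\end{document}
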